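# THE WAVELET BLUP CAN DIVERGE WHEN THE RANDOM EFFECTS ARE CORRELATED

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best linear unbiased predictor (BLUP) in the wavelet mixed-effects model of Huang and Lu is derived for uncorrelated random effects. We ask how much of its accuracy survives when the variances, of order $2^{-2\ell s}$ at level $\ell$, are correct but the effects are correlated. For periodic, compactly supported wavelets, the mean squared error is inflated by at most $O(n^{1/(2s)})$ on any design. This exponent cannot be lowered in general. For each continuous wavelet, and $s$ below a bound given by its filter, we use variances that are constant on long blocks of levels and a fixed design distribution on a Cantor set. Arbitrarily small correlations then make the error grow like a power of $n$ in the gaps of the design, while the nominal error is uniformly small. For Daubechies wavelets of increasing order, the power approaches $1/(2s)$. In the same setting, the BLUP diverges along a subsequence for a fixed function smoother than the prior sample paths. The inflation is bounded for smooth wavelets on regular designs, and for the Haar wavelet with nonincreasing variances on every design.

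*Key words and phrases:* Best linear unbiased prediction, Besov spaces, covariance misspecification, Gauss-Markov estimation, irregular design, nonparametric mixed-effects models, wavelet prior.

## 1 Introduction

Consider observations
$$y_i=f(t_i)+\epsilon_i,\qquad i=1,\dots,n,\quad t_i\in[0,1),\tag{1}$$
with uncorrelated errors of mean zero and variance one. Huang and Lu (2000) treat the scaling coefficients of $f$ as fixed effects and its wavelet coefficients as uncorrelated random effects. They derive the BLUP for an arbitrary design. They also show that it is linear minimax over a ball of the *posterior space* $W_2^s$, which is half a derivative smoother than the *prior spaces* $B^{s-1/2}_{p,\infty}$ of the sample paths.

As they point out, a given process need not have uncorrelated coefficients in the basis that one has chosen. The main purpose of the present article is to find what that assumption is worth. Does the BLUP keep its nominal accuracy, up to a constant, if only the variances are right? A closely related question is whether its bias is controlled on the prior spaces, and not only on the posterior space.

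We show that the answer to both questions can be no, in a strong sense. With fixed noise level, prior and design distribution, more data can make the BLUP arbitrarily bad. The example uses a Cantor design and variances that are constant on blocks of levels. Its rate is governed by the end coefficients of the wavelet filter, and for long Daubechies filters it approaches a universal upper bound.

Earlier work on misspecified predictors mostly gives positive results. Stein (1999) treats asymptotic efficiency under compatible covariances. For functions or processes rougher than the working Sobolev space, Narcowich, Ward and Wendland (2006), Tuo and Wang (2020) and Ehring, Vogel and Haasdonk (2025) obtain convergence under mesh ratio conditions. Giné and Nickl (2011) show that Gaussian wavelet priors are optimal on the matching Hölder class in white noise.

The negative results known to us are of other kinds. Giordano, Ray and Schmidt-Hieber (2022) prove slow rates for Gaussian wavelet priors, not divergence. Cubic spline interpolants can diverge on irregular meshes (Nord (1967)), but there the function is only required to be continuous, which is much rougher than the associated prior. Closest in spirit is the observation of Tchamitchian (1987) that invertibility of a singular integral operator on $L_2$ need not carry over to other $L_p$. We know of no previous example of the divergence proved here.

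Section 2 gives the model and the upper bound. Section 3 states the divergence results, and Section 4 gives two cases in which correlation is harmless. Section 5 contains concluding remarks. The design is constructed in Appendix A, and the theorems are proved in Appendix B.

## 2 The prior model with dependent effects

Let $\phi$ be the scaling function of an orthonormal multiresolution analysis, with $\int\phi=1$ and
$$\phi(x)=\sqrt2\sum_{k=0}^Dh_k\phi(2x-k),\qquad h_0h_D\neq0.$$
It is supported on $[0,D]$. We assume that $\phi$ is continuous or is the Haar function. The basis is periodized, $[0,1)$ is regarded as a circle, and $V_\ell$ is the span of the $\phi_{\ell,k}$. The model is
$$f=\sum_k\beta_k\phi_{j,k}+\sum_{\ell\ge j}\sum_k\gamma_{\ell,k}\psi_{\ell,k},\qquad E\gamma_{\ell,k}=0,\quad E\gamma_{\ell,k}^2=\lambda_\ell\asymp2^{-2\ell s},\tag{2}$$
where $j$ is fixed and $s>1/2$. Put $\nu=s-1/2$. The effects are uncorrelated with the errors, and the design is assumed to identify the fixed effects. Other fixed scales for the errors and the effects would change only constants. All risks are conditional on the design.

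Let $\mu_n$ be the counting measure of the design, and set
$$\|g\|_{\mathcal W}^2=\sum_{\ell\ge j}\sum_k\lambda_\ell^{-1}\langle g,\psi_{\ell,k}\rangle^2,\qquad \mathcal E(g)=\|g\|^2_{\mathcal W}+\int g^2d\mu_n.$$
Define $g_t$ by $\mathcal E(g_t,g)=g(t)$ for all $g$ with $\mathcal E(g)<\infty$. The BLUP is $\hat f(t)=\sum_ig_t(t_i)y_i$. Under Gaussian assumptions and a flat prior on $\beta$, it is the posterior mean. Its error functional
$$L_tg=g(t)-\int g\,g_t\,d\mu_n$$
vanishes on $V_j$, and equals $\langle g_t,g\rangle_{\mathcal W}$ when $\mathcal E(g)<\infty$. For uncorrelated effects, the mean squared error is the *nominal error*
$$v(t)=g_t(t)=\max_g\frac{g(t)^2}{\mathcal E(g)}=\sum_{\ell,k}\lambda_\ell(L_t\psi_{\ell,k})^2+\int g_t^2d\mu_n.\tag{3}$$

**Definition.** *For $\kappa\ge0$ and $0<\eta\le1$, $\mathcal D(\kappa,\eta)$ is the class of joint laws of the effects that have the means and variances in (2) and satisfy*
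$$|\mathrm{corr}(\gamma_{\ell,k},\gamma_{\ell',k'})|\le\eta\,2^{-\kappa(\ell+\ell')/2},\qquad(\ell,k)\ne(\ell',k').$$
*The mean squared error of $\hat f(t)$ under a law $\Gamma$ is denoted by $R_\Gamma(t)$.*

The class $\mathcal D(0,1)$ allows arbitrary dependence. Put $A_\ell(t)=\lambda_\ell^{1/2}\sum_k|L_t\psi_{\ell,k}|$. Expanding the square gives
$$R_\Gamma(t)\le v(t)+\Big(\sum_\ell2^{-\kappa\ell/2}A_\ell(t)\Big)^2,\qquad\Gamma\in\mathcal D(\kappa,\eta).\tag{4}$$
Also, $\sum_\ell A_\ell(t)$ is the maximum bias over the functions with $|\gamma_{\ell,k}|\le\lambda_\ell^{1/2}$. For sufficiently regular wavelets, these coefficient bounds describe a ball of $B^{s-1/2}_{\infty,\infty}$. This links the two questions of Section 1.

**Theorem 2.1.** *Let $0\le\kappa<1$. There is a constant $C$ such that, for every design, every $t$ and every $\Gamma\in\mathcal D(\kappa,1)$,*
$$R_\Gamma(t)\le C\,n^{(1-\kappa)/(2s)}\,v(t).$$

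## 3 Divergence of the BLUP

For continuous $\phi$, define the *edge exponent*
$$\omega=-\log_2\big(\sqrt2\min\{|h_0|,|h_D|\}\big).$$
It is the order to which $\phi$ vanishes at the flatter end of its support. It is positive, and $\omega\ge r$ if $\phi\in C^r$. Thus the condition $s<\omega+1/2$ below covers every smoothness $s$ up to the regularity of the wavelet.

For a positive integer $T$, we use the variances
$$\lambda_\ell=2^{-2sT\lfloor\ell/T\rfloor}.\tag{5}$$
They are nonincreasing and satisfy (2). They form the usual geometric sequence when the same multiresolution analysis is read with dilation factor $2^T$.

**Theorem 3.1.** *Let $\phi$ be continuous and $1/2<s<\omega+1/2$. Put $d=1-2s/(2\omega+1)$, and let*
$$0\le\kappa<d,\qquad0<a<\frac{d-\kappa}{2s}.$$
*Use the variances (5) with any sufficiently large $T$. For each $0<\eta\le1$ there are a distribution $F$ on a Cantor set, a set $G$ of Lebesgue measure at least $1/2$, and a Gaussian law $\Gamma\in\mathcal D(\kappa,\eta)$ with the following property. If $t_1,t_2,\dots$ are drawn independently from $F$, then almost surely, for all large $n$,*
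$$\sup_tv(t)\le\eta\qquad\text{and}\qquad\inf_{t\in G}R_\Gamma(t)\ge n^a.$$

None of $F$, $G$ and $\Gamma$ depends on $n$. Every effect has exactly its nominal normal distribution, and all correlations are at most $\eta$. Nevertheless, the integrated mean squared error tends to infinity. The set $G$ lies in the gaps of the support of $F$, where the nominal error gives no warning of trouble.

**Corollary 3.2.** *For a Daubechies wavelet with $N\ge2$ vanishing moments and any choice of phase, $\omega\ge N-1$. Consequently, for each $s>1/2$ and $0\le\kappa<1$, no smaller exponent in Theorem 2.1 is valid for all wavelets and all variances satisfying (2).*

For the wavelet with $N=8$ used in the simulations of Huang and Lu, the proof gives $\omega>8$. With $s=1$ and $\kappa=0$, Theorem 3.1 then permits $a=0.44$, against the upper bound $0.5$.

**Corollary 3.3.** *Let $\phi$ and $s$ be as in Theorem 3.1, and let*
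$$s-\frac12\le\alpha<s-\frac{s}{2\omega+1}.$$
*Use the variances (5) with any sufficiently large $T$. There are a design distribution $F$ and a nonrandom continuous function $f$, with $\langle f,\psi_{\ell,k}\rangle=O(2^{-\ell(\alpha+1/2)})$, such that, for almost every design sequence drawn from $F$,*
$$\|E_f\hat f-f\|_{L_2}\to\infty\qquad\text{along }n=2,4,8,\dots$$

If the wavelet has regularity greater than $\alpha$, this $f$ belongs to $B^\alpha_{\infty,\infty}$, and hence to all the prior spaces. For $\alpha>s$, the same coefficient bound gives $\|f\|_{\mathcal W}<\infty$, and the bias is at most $\|f\|_{\mathcal W}v(t)^{1/2}$ on every design. Since $\omega$ can be arbitrarily large, no Hölder smoothness below $s$ protects all wavelet BLUPs.

The mechanism is as follows. Suppose that the design meets the support of a scaling function only in a short interval at its flat end. The data then carry a faint signal about the coefficient of that function. The BLUP extracts it with large weights, and relies on many finer effects cancelling one another. The Cantor design puts each of these finer effects in the same situation. At every step the sum of squares of the error coefficients stays under control, but the sum of their absolute values is multiplied.

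## 4 Two stable cases

Neither the irregularity of the design nor the continuity of the wavelet can simply be dropped from Theorem 3.1.

**Theorem 4.1.** *Suppose that $\phi\in C^r$ with $r>\max(s,1)$, and that $\psi$ has more than $r$ vanishing moments. Put $b=n^{-1/(2s)}$. Suppose that, for a fixed $C_0$, every arc of length $b/\log n$ contains between $C_0^{-1}nb/\log n$ and $C_0nb/\log n$ design points. Then, for all large $n$ and all $t$,*
$$\sum_\ell A_\ell(t)\le Cv(t)^{1/2},\qquad\sup_{\Gamma\in\mathcal D(0,1)}R_\Gamma(t)\le Cv(t).\tag{6}$$

The design condition holds for equally spaced points. It also holds almost surely, for large $n$, for samples from a density bounded away from zero and infinity.

**Theorem 4.2.** *For the Haar wavelet and nonincreasing variances satisfying (2), the bounds (6) hold for every design and every $t$, with $C$ independent of the design.*

## 5 Concluding Discussion

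For smooth wavelets on a regular design, uncorrelatedness of the random effects affects only a constant in the risk of the BLUP. On an irregular design it can be worth a factor of almost $n^{1/(2s)}$, which is the effective number of parameters. Knowing the prior and posterior spaces therefore does not tell us whether the BLUP is stable on functions as smooth as its own sample paths.

Two questions are not settled here. Our construction needs a large block length $T$, so it does not decide whether divergence occurs for the exactly geometric variances $\lambda_\ell=2^{-2\ell s}$. Also, the exponent is shown to be sharp over the family of wavelets, and not for each individual wavelet.

## 6 Appendix A. The design and its recursion

Assume the conditions of Theorem 3.1. Put $B=2^T$, with $T>j$. Fix a power of two $M\ge4D+4$. In this appendix, constants $c,C,c_0,c_1,c_2$ depend only on $\phi$, $s$ and $M$, and $o(1)$ refers to $T\to\infty$.

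After a reflection if necessary, $h=\sqrt2h_0$ satisfies $|h|=2^{-\omega}$. The refinement equation gives
$$\phi(2^{-m}y)=h^m\phi(y),\qquad|y|\le1,\quad m\ge0.\tag{7}$$
In particular, $|\phi(y)|\le C|y|^\omega$ on $[-1,1]$. The small tails of scaling functions are a known source of ill-conditioning for wavelets on an interval (Cohen, Daubechies and Vial (1993)).

We use the theorem of Lemarié and Malgouyres (1991): *the functions $\phi(\cdot-k)$, $-D<k\le0$, are linearly independent on $[0,1]$.*

**Layers.** Let $c_B=B^{2s}-1$, so that $\lambda_\ell=c_B\sum_{i:\,iT>\ell}B^{-2si}$. If a finite combination $L$ of point evaluations vanishes on $V_j$, orthogonality of the wavelet transform gives
$$\sum_{\ell,k}\lambda_\ell(L\psi_{\ell,k})^2=c_B\sum_{i\ge1}B^{-2si}\sum_k(L\phi_{iT,k})^2.$$
Hence the BLUP and its nominal error are those of a model made of uncorrelated layers of scaling functions. Layered priors are used by Nychka et al. (2015), and fine-to-coarse recursions like (10) below by Chou, Willsky and Benveniste (1994).

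Write, with periodized functions,
$$g=g_0+\sum_{i\ge1}B^{-\nu i}\sum_ku_{ik}\phi(B^i\cdot-k),\qquad g_0\in V_j.$$
The normal equations of the layered model show that the minimizer of
$$|u|^2+c_B\int g^2d\mu_n-2g(t)\tag{8}$$
satisfies
$$u_{ik}=B^{-\nu i}L_t\phi(B^i\cdot-k).\tag{9}$$
Moreover, $v(t)$ is $c_B$ times the maximum of $g(t)^2$ subject to $|u|^2+c_B\int g^2d\mu_n\le1$.

**The Cantor set.** Let $U=[-1,1]$. Let $S$ be the space of functions $p=\sum_{k=-D}^0p_k\phi(\cdot-k)$ on $U$, and put
$$|p|^2=\sum_kp_k^2,\qquad|p|_-^2=\sum_{k<0}p_k^2.$$
Local linear independence gives $|p|\asymp\sup_U|p(y)|$ and $|p|_-\asymp\sup_{[-1,0]}|p(y)|$. The constant function $1$ belongs to $S$ and has all coefficients equal to one.

Let $\theta=2^{-m}$ be the largest power of two with $B^s\theta^{\omega+1/2}\le c_0$, where $c_0$ is chosen below. Then $\theta\to0$ and $B\theta\asymp B^d\to\infty$. Define
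$$X=\{x\in MB^{-1}\mathbb Z:-1<x\le\theta\},\qquad\tau_x(y)=x+y/B.$$
For large $T$, the set $X$ has at most $B$ elements. The intervals $\tau_x(U)$ lie in $U$ and are more than $D/B$ apart. Let $K$ be the compact set with $K=\bigcup_{x\in X}\tau_x(K)$.

Refinability gives $p\circ\tau_x\in S$ for $p\in S$. The function $\phi$ vanishes on $\tau_x(U)$ for $x<0$. There are at most $2B\theta$ other values of $x$, so (7) gives
$$\sum_{x\in X}|B^\nu\phi\circ\tau_x|^2\le CB^{2s}\theta^{2\omega+1}\le Cc_0^2.$$
Fix $c_0$ so that this sum is at most $1/100$.

**The recursion.** For a finite measure $\mu$ on $K$ and $p\in S$, define the quadratic form
$$I_\mu(p)=\min_u\Big\{|u|^2+\int(p+\Phi u)^2d\mu\Big\},\qquad\Phi u=\sum_{i\ge0}B^{-\nu i}\sum_ku_{ik}\phi(B^i\cdot-k).$$
We call $p$ the *input*. Put $\mu_x(\cdot)=B^{-2\nu}\mu(\tau_x(\cdot))$. No function in a layer $i\ge1$ meets two of the intervals $\tau_x(U)$. Therefore
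$$I_\mu(p)=\min_{p'\in S}\Big\{|p'-p|^2+\sum_{x\in X}I_{\mu_x}(B^\nu p'\circ\tau_x)\Big\}.\tag{10}$$
At the minimum, $u_{0k}=p_k'-p_k$, and the finer coefficients solve the subproblems with inputs $B^\nu p'\circ\tau_x$.

Call $\mu$ *full* if $I_\mu(p)\ge c_1|p|_-^2$ for all $p\in S$, with $c_1\le1/2$ fixed in the proof below. Call $p$ *flat with value* $z\neq0$ if $|p-z|\le|z|/10$. Finally, fix a nondegenerate closed interval $A\subset(0,1)$ on which $\phi$ has no zero, and put $X^*=X\cap\theta A$.

**Lemma A.** *For all sufficiently large $T$, the following hold.*

(i) *Every finite $\mu$ on $K$ satisfies $I_\mu(p)\le|p|_-^2+p_0^2/100$.*

(ii) *The measure $\mu$ is full if every $\tau_x(U)$ has mass at least $1/B$. It is also full if every $\mu_x$ is full.*

(iii) *Suppose that every $\mu_x$ is full and that $p$ is flat with value $z$. Then $u_{0,-1}/z\le-1/2$. For $x\in X^*$, the input $B^\nu p'\circ\tau_x$ is flat with some value $z_x$. The sign of $z_x/z$ does not depend on $x$, $p$ or $\mu$, and*
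$$\sum_{x\in X^*}|z_x|\ge c_2B^{d/2}|z|.$$

**Proof of Lemma A:** (i) If the total mass is small enough, take $u=0$. Passing from $\mu$ to $\mu_x$ multiplies the total mass by at most $B^{-2\nu}$, so by induction we may assume (i) for every $\mu_x$. Take $p'=p_0\phi$ in (10). The first term is $|p|_-^2$, and the sum is at most $p_0^2/100$ by the choice of $c_0$.

(ii) The space $S$ is finite-dimensional and its elements are continuous. Riemann sums therefore give, for large $T$ and any points $y_x\in\tau_x(U)$,
$$B^{-1}\sum_{x<0}p(y_x)^2\ge c|p|_-^2.\tag{11}$$
In the first case, choose $\mu^*\le\mu$ with mass exactly $1/B$ on each $\tau_x(U)$. Its total mass is at most one, and $\|\Phi u\|_\infty\le C|u|$. Hence
$$c|p|_-^2\le\int p^2d\mu^*\le2\int(p+\Phi u)^2d\mu+C|u|^2$$
for every $u$. This fixes $c_1$.

In the second case, fullness and (11) give
$$\sum_xI_{\mu_x}(B^\nu p'\circ\tau_x)\ge cB^{2\nu}\sum_{x<0}p'(x)^2\ge cB^{2s}|p'|_-^2.\tag{12}$$
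By (10), $I_\mu(p)\ge|p|_-^2/2$ for large $T$.

(iii) By linearity, take $z=1$. From (i), (10) and (12),
$$|p'-p|^2+cB^{2s}|p'|_-^2\le|p|_-^2+p_0^2/100.$$
Thus $|p'|_-\le CB^{-s}$, and so $u_{0,-1}=-p_{-1}+o(1)\le-1/2$. Also $|p'-p|_-^2=|p|_-^2+o(1)$. The same inequality now gives $(p_0'-p_0)^2\le p_0^2/100+o(1)$, so $1/2\le p_0'\le2$.

By (7), uniformly for $|y|\le1$,
$$p'(\theta y)=p_0'h^m\phi(y)+O(B^{-s})=h^m\{p_0'\phi(y)+o(1)\},$$
because $B^{-s}/|h|^m=B^{-s}\theta^{-\omega}\asymp\theta^{1/2}\to0$. The interval $\theta^{-1}\tau_x(U)$ has length $2/(B\theta)\to0$, and $|\phi|$ is bounded below on $A$. Hence, for $x\in X^*$, the input $B^\nu p'\circ\tau_x$ is flat with value
$$z_x=B^\nu h^mp_0'\phi(x/\theta).$$
Its sign is that of $h^m\phi$ on $A$. Since $X^*$ has at least $cB\theta$ elements,
$$\sum_{x\in X^*}|z_x|\ge cB\theta\,B^\nu\theta^\omega\asymp(B\theta)^{1/2}\asymp B^{d/2}.$$
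Q.E.D.

## 7 Appendix B. Proofs

**Proof of Theorem 2.1:** Constants belong to $V_j$, so $\int g_t\,d\mu_n=1$. By (3),
$$1\le\int|g_t|\,d\mu_n\le(nv(t))^{1/2}.$$
Since $\sum_k|\psi_{\ell,k}|\le C2^{\ell/2}$, we have $A_\ell(t)\le C2^{-\ell\nu}(nv(t))^{1/2}$. The Cauchy-Schwarz inequality and (3) also give $A_\ell(t)\le2^{\ell/2}v(t)^{1/2}$. Use the second bound for $2^\ell\le n^{1/(2s)}$ and the first otherwise. Then
$$\sum_\ell2^{-\kappa\ell/2}A_\ell(t)\le Cn^{(1-\kappa)/(4s)}v(t)^{1/2},$$
and (4) applies. Q.E.D.

**Proof of Theorem 3.1:** Choose $a'$ with $a<a'<(d-\kappa)/(2s)$. Take $T$ so large that Lemma A and (14) below hold, and
$$c_2^2B^{d-\kappa}\ge B^{2sa'}.\tag{13}$$

THE DESIGN. Fix an integer $i_0\ge2$, to be chosen later. The *roots* are the arcs $y+B^{-i_0}U$, where $y$ ranges over the multiples of $MB^{-i_0}$ on the circle. They are the pieces of generation $i_0$. A piece $Q=y_Q+B^{-i}U$ of generation $i$ has children $y_Q+B^{-i}\tau_x(U)$, $x\in X$.

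Let $F$ give equal mass to the roots and divide the mass of each piece equally among its children. Each piece of generation $i$ then has mass at least $B^{-i}$. Let $G$ be the complement of the arcs $y+B^{-i_0}[-D-1,D+1]$. It contains at least half of every arc of length $MB^{-i_0}$.

For a piece $Q$ of generation $i$, let $\mu_Q$ be the measure $B^{-2\nu i}c_B\mu_n$ on $Q$, rescaled to $U$. These measures are supported on $K$ and are related exactly as in (10).

Let $J$ be the largest integer with $2B^{2sJ+1}\le n$. Each piece of generation $J+1$ has expected count at least $2B^{2\nu J}$. By Chernoff's inequality, the probability that some count is below $B^{2\nu J}$ is at most $B^{J+1}\exp(-B^{2\nu J}/4)$. This is summable in $n$. By Lemma A(ii), almost surely for all large $n$, every $\mu_Q$ of generation $i_0,\dots,J$ is full. We work on this event.

THE NOMINAL ERROR. Let $g^c$ be the sum of $g_0$ and the layers $i<i_0$ of $g$. It belongs to $V_{(i_0-1)T}$. Its coefficients with respect to the functions $\phi(B^{i_0-1}\cdot-k)$ are bounded by $C\|g^c\|_\infty$. Uniform continuity of $\phi$ therefore gives
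$$|g^c(x)-g^c(x')|\le o(1)\|g^c\|_\infty\qquad\text{if }|x-x'|\le2MB^{-i_0},\tag{14}$$
where $o(1)$ refers to $T\to\infty$ and does not depend on $i_0$. The input of a root $Q$ is
$$p_Q=B^{\nu i_0}g^c(y_Q+B^{-i_0}\cdot)\in S.$$

Suppose that $|u|^2+c_B\int g^2d\mu_n\le1$. Then $\sum_QI_{\mu_Q}(p_Q)\le1$, the sum being over the roots. Fullness gives $|g^c(y_Q)|\le CB^{-\nu i_0}$, and (14) extends this bound to the whole circle. The remaining layers contribute at most $CB^{-\nu i_0}$. Thus the fixed effects are identified, and
$$\sup_tv(t)\le Cc_BB^{-2\nu i_0}.$$
Fix $i_0$ so that this is at most $\eta$. From now on, constants may depend on $T$, $i_0$ and $\eta$, but not on $n$, $t$ or the design.

THE ERROR FUNCTIONAL. Let $t\in G$, and let $g$ minimize (8). A function in a layer $i\ge i_0$ that is nonzero at $t$ meets no root. Minimizing over these layers therefore leaves, up to an additive constant,
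$$\sum_{i<i_0}\sum_ku_{ik}^2+\sum_QI_{\mu_Q}(p_Q)-2g^c(t).$$
Differentiate in the direction of the constant function, which is not penalized. With $I_\mu(\cdot,\cdot)$ denoting the bilinear form, we get
$$\sum_QI_{\mu_Q}(p_Q,B^{\nu i_0})=1.$$
Lemma A(i) and the Cauchy-Schwarz inequality give $\|g^c\|_\infty\ge c$. Let $Q_t$ be a root nearest to a maximum point of $|g^c|$. By (14), its input is flat, with a value of modulus at least $c$.

For a root $Q$, let $\mathcal Q_i(Q)$ consist of its descendants of generation $i$ that are reached using only digits in $X^*$. Define
$$\Psi_{i,Q}=\sum_{Q'\in\mathcal Q_i(Q)}\phi\big(B^i(\cdot-y_{Q'})+1\big).$$
These functions depend neither on $t$ nor on the design.

Apply Lemma A(iii) repeatedly, starting at $Q_t$. For $i_0\le i\le J-1$, the inputs of the pieces in $\mathcal Q_i(Q_t)$ are flat. Their values have a common sign, and their moduli sum to at least $c(c_2B^{d/2})^{i-i_0}$. In each such piece, the local coefficient $u_{0,-1}$ has the opposite sign and at least half the modulus of the input value. By (9), the sum of these coefficients is $B^{-\nu i}L_t\Psi_{i,Q_t}$.

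Put $\alpha=\nu+\kappa/2$ and take $i=J-1$. Since $B^{2sJ}\asymp n$, (13) gives
$$\big(B^{-\alpha(J-1)}L_t\Psi_{J-1,Q_t}\big)^2\ge c\,(c_2^2B^{d-\kappa})^J\ge c\,n^{a'}.\tag{15}$$

THE LAW OF THE EFFECTS. With independent standard normal variables $\xi_{i,Q}$ and a constant $\rho>0$, set
$$Z^*=\rho\sum_{i\ge i_0}\sum_Q\xi_{i,Q}B^{-\alpha i}\Psi_{i,Q},\qquad\gamma^*_{\ell,k}=\langle Z^*,\psi_{\ell,k}\rangle.\tag{16}$$
We have $\sum_Q|\Psi_{i,Q}|\le C$ pointwise, and $\Psi_{i,Q}\in V_{iT}$. Hence $\sum_Q|\langle\Psi_{i,Q},\psi_{\ell,k}\rangle|$ is at most $C2^{-\ell/2}$, and is zero if $iT\le\ell$. It follows that, for small $\rho$,
$$\mathrm{Var}\,\gamma^*_{\ell,k}\le C\rho^22^{-\ell}\sum_{i:\,iT>\ell}B^{-2\alpha i}\le\eta\,2^{-\kappa\ell}\lambda_\ell.$$
Add to each $\gamma^*_{\ell,k}$ an independent centered normal variable that raises its variance to $\lambda_\ell$. The resulting Gaussian law $\Gamma$ belongs to $\mathcal D(\kappa,\eta)$, by the Cauchy-Schwarz inequality.

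The functional $L_t$ annihilates the component of $Z^*$ in $V_j$. Independence and (15) therefore give
$$R_\Gamma(t)\ge E(L_tZ^*)^2\ge c\,n^{a'}\ge n^a$$
for all $t\in G$ and all large $n$. Q.E.D.

**Proof of Corollary 3.2:** Here $D=2N-1$, and the filter satisfies (Daubechies (1992), Chapter 6)
$$\frac12\Big|\sum_kh_ke^{ik\xi}\Big|^2=\cos^{2N}(\xi/2)\sum_{k=0}^{N-1}\binom{N-1+k}{k}\sin^{2k}(\xi/2).$$
Comparing the coefficients of highest frequency gives
$$2^{-2\omega}\le2|h_0h_D|=2^{-(4N-4)}\binom{2N-2}{N-1}\le2^{-(2N-2)}.$$
For $N=8$, the exact value is $3432\cdot2^{-28}<2^{-16}$. As $N\to\infty$ we have $d\to1$, and Theorem 3.1 gives the last assertion. Q.E.D.

**Proof of Corollary 3.3:** Put $\kappa=2(\alpha-\nu)$, so that $0\le\kappa<d$, and use the design of Theorem 3.1. Define $f$ by the series (16), with $\rho=1$ and with independent $\xi_{i,Q}$ uniform on $[-1,1]$. Every realization is continuous and has the required coefficient bound.

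Fix $t\in G$. Condition on the design and on all the variables except $\xi_{J-1,Q_t}$. By (15),
$$P_\xi\{|L_tf|\le n^{a'/4}\}\le Cn^{-a'/4}$$
for large $n$. This is summable along the powers of two. By the Borel-Cantelli lemma and Fubini's theorem, there is a fixed realization $f$ for which $|L_tf|\to\infty$ along that sequence, for almost every design.

The function $E_f\hat f$ is the $g$ that minimizes $|u|^2+c_B\int(f-g)^2d\mu_n$. Its coefficients vanish for layer functions that miss the design. On $G$ it therefore equals its coarse part $g^c$. By (14), $\|g^c\|_\infty\le C\|g^c\|_{L_2(G)}$. Since $f$ is bounded, the result follows. Q.E.D.

**Proof of Theorem 4.1:** Let $\Delta_\ell$ be the projection on the wavelets of level $\ell$. Let $\Delta_{j-1}$ be the projection on $V_j$, and set $\lambda_{j-1}^{-1}=0$. We use the wavelet characterization of Sobolev spaces (Meyer (1992)).

Fix $1/2<s'<\min(s,1)$, and partition the circle into arcs of length between $b/\log n$ and $2b/\log n$. On each arc, apply the Sobolev-Poincaré inequality to $g-g(t_i)$ and average over the design points in that arc. This gives
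$$\|g\|_2^2\le Cn^{-1}\int g^2d\mu_n+C(b/\log n)^{2s'}\|g\|^2_{W_2^{s'}}.$$
Also $b^{2s'}\|g\|^2_{W_2^{s'}}\le C(\|g\|_2^2+b^{2s}\|g\|_{\mathcal W}^2)$. For large $n$, absorption yields
$$\sum_\ell m_\ell^2\|\Delta_\ell g\|_2^2\le C\mathcal E(g),\qquad m_\ell=\max(2^\ell,b^{-1})^s.\tag{17}$$
Since $\|\Delta_\ell g\|_\infty\le C2^{\ell/2}\|\Delta_\ell g\|_2$, we get $v(t)\le Cb^{2\nu}$. Testing (3) with a smooth bump of width $b$ gives $v(t)\ge cb^{2\nu}$.

We next localize $g_t$ by a commutator argument in the manner of Combes and Thomas (1973). Let $\chi$ be $\sin2\pi(\cdot-t)$ or $1-\cos2\pi(\cdot-t)$. Since $\chi(t)=0$, we have $\mathcal E(g_t,\chi g)=0$, and so
$$\mathcal E(\chi g_t,g)=\sum_{\ell\neq\ell'}(\lambda_{\ell'}^{-1}-\lambda_\ell^{-1})\langle\chi\Delta_\ell g_t,\Delta_{\ell'}g\rangle.\tag{18}$$

Let $\ell<\ell'$. By orthogonality, $\chi$ may be replaced by $\chi-\chi(2^{-\ell}k)$ in $\langle\chi\psi_{\ell,k},\psi_{\ell',k'}\rangle$. The vanishing moments then bound this entry by $C2^{-\ell}2^{-(r+1/2)(\ell'-\ell)}$. The same holds with scaling functions at $\ell=j-1$. Compact support and Schur's test give
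$$\|\Delta_{\ell'}\chi\Delta_\ell\|\le C2^{-\ell}2^{-r(\ell'-\ell)}.$$
Considering the three possible positions of $b^{-1}$ relative to $2^\ell$ and $2^{\ell'}$, one checks that
$$2^{2s\ell'-\ell}\le b\,m_\ell m_{\ell'}\,2^{\max(s,1)(\ell'-\ell)}.$$
Because $r>\max(s,1)$, (17) bounds (18) by $Cb\,v(t)^{1/2}\mathcal E(g)^{1/2}$. Thus $\mathcal E(\chi g_t)\le Cb^2v(t)$.

Using both choices of $\chi$, and (17) again, we obtain
$$\int\big(1+|x-t|^2/b^2\big)g_t^2\,(d\mu_n+n\,dx)\le Cv(t),$$
where $|x-t|$ is the distance on the circle. The Cauchy-Schwarz inequality and the design condition give
$$\int|g_t|\,(d\mu_n+n\,dx)\le C(nb\,v(t))^{1/2}\le C.$$
The bound against $d\mu_n$ gives $A_\ell(t)\le C2^{-\ell\nu}$. The bound against $n\,dx$, with $L_t\psi_{\ell,k}=\lambda_\ell^{-1}\langle g_t,\psi_{\ell,k}\rangle$, gives $A_\ell(t)\le C2^{-\ell\nu}(2^\ell b)^{2s}$. Summing the smaller of the two yields
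$$\sum_\ell A_\ell(t)\le Cb^\nu\le Cv(t)^{1/2},$$
and (4) completes the proof. Q.E.D.

**Proof of Theorem 4.2:** With $\lambda_{j-1}^{-1}=0$, the Haar norm is
$$\|g\|_{\mathcal W}^2=\sum_{\ell\ge j}(\lambda_\ell^{-1}-\lambda_{\ell-1}^{-1})\sum_I\frac1{2|I|}\iint_{I\times I}(g(x)-g(y))^2\,dx\,dy,$$
where $I$ ranges over the dyadic intervals of length $2^{-\ell}$. All coefficients are nonnegative, so truncating $g$ to $[0,1]$ does not increase $\mathcal E(g)$. The unique minimizer of $\mathcal E(g)$ subject to $g(t)=1$ is $g_t/v(t)$. Hence $0\le g_t\le v(t)$, and the BLUP weights are nonnegative and sum to one.

Let $I$ be the dyadic interval of length $2^{-\ell-1}$ containing $t$, and let $\pi_\ell\le1$ be the total weight outside $I$. Functions of level $\ell$ are constant on $I$, so $A_\ell(t)\le C2^{-\ell\nu}\pi_\ell$. Moreover,
$$\pi_\ell=L_t1_I=\langle g_t,1_I\rangle_{\mathcal W}\le v(t)\,2^{-\ell-1}\sum_{j\le\ell'\le\ell}\lambda_{\ell'}^{-1}\le Cv(t)2^{2\ell\nu}.$$
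Therefore
$$\sum_\ell A_\ell(t)\le C\sum_\ell2^{-\ell\nu}\min\{1,v(t)2^{2\ell\nu}\}\le Cv(t)^{1/2},$$
and (4) applies. Q.E.D.
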